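\documentclass[letter,10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{cite}
\usepackage{hyperref}
\usepackage[toc,page,title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{The maximal dimension of hybrid and tripartite matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the best bound on the dimension of stable matchings, in terms of the mixed second derivatives of the surplus, for the hybrid matching-hedonic model and for three marginal optimal transport. The surplus is $C^2$ and the marginals are arbitrary compactly supported measures. Pass bounded this dimension by the number of non-negative eigenvalues of the off-diagonal part of the Hessian. We show that the buyer-seller block may be multiplied by any phase $e^{\ii\theta}$, $|\theta|<\pi/2$, before counting. If $d$ is the smallest count at a point, then near that point the support has finite $d$-dimensional measure and is $d$-rectifiable. Conversely, for every value of the mixed Hessian, the corresponding bilinear surplus has an optimal plan filling out a ball in a $d$-dimensional subspace. For three spaces of dimension $n$ and a generic mixed Hessian, $d\le\lceil 3n/2\rceil$, whereas the earlier bound equals $2n$ on an open set. For any number of marginals, we prove a bound in terms of the rank of an antisymmetric matrix. With seven or more marginals, we exhibit bilinear surpluses for which a Cantor set solution has larger dimension than every linear one.
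\end{abstract}

\section{Introduction}

This paper concerns the dimension of equilibria in markets where a buyer $x$ and a seller $y$ who exchange a good $z$ generate a surplus $s(x,y,z)$ depending on all three variables. Such markets were introduced by Dupuy, Galichon and Zhao \cite{DGZ}, and their theory for continuous types was developed by Pass \cite{P17}. They include transferable utility matching and hedonic pricing \cite{CMN} as special cases. If the distribution of goods is prescribed as well, one obtains tripartite matching, that is, optimal transport with three marginals \cite{CE,P15}.

Equilibria in these problems need not be pure: buyers of one type may be spread over a continuum of sellers and goods. The dimension of the support of the matching measures how much of this can happen. For two marginals, McCann, Pass and Warren \cite{MPW} controlled it using Minty's change of variables \cite{Minty}. Pass \cite{P12} extended the argument to several marginals, and applied it to the hybrid model in \cite{P17}. With three marginals, his theorem places the support locally in a Lipschitz manifold, whose dimension is the number of non-negative eigenvalues of the off-diagonal part $G$ of the Hessian of $s$. To our knowledge, this \emph{signature bound} has remained the best general estimate. It also underlies the lower bound of Nenna and Pegon \cite{NP} on the effect of entropic regularization. Examples in \cite{P12} show that it is attained for certain special surpluses, which leaves open what the correct bound is in general.

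We answer this question. Let $G_\theta$ be the Hermitian matrix obtained from $G$ by multiplying the block $D^2_{xy}s$ by $e^{\ii\theta}$, and let $d$ be the least number of non-negative eigenvalues of $G_\theta$ as $\theta$ ranges over $(-\pi/2,\pi/2)$. For a $C^2$ surplus and arbitrary compactly supported marginals, we prove that the support is locally $d$-rectifiable, with finite $d$-dimensional measure. We then show that, for every $G$, the bilinear surplus with Hessian $G$ has a linear solution of dimension $d$. Thus no bound depending only on $G$ can be better, and for bilinear surpluses no irregular solution has larger dimension than the best linear one. In the hybrid model, the bound holds for every production cost and is attained for some production cost when $s$ is bilinear. We do not claim that it is attained for each non-linear surplus. Also, where $d$ is less than the signature bound, our conclusion is rectifiability rather than containment in a single Lipschitz manifold.

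The gain can be large. If all three spaces have dimension $n$, the signature bound equals $2n$ on an open set of Hessians, while $d\le\lceil 3n/2\rceil$ outside a proper algebraic subset. For an open and dense set of Hessians, the worst case of the tripartite problem turns out to be a hybrid market of the Tinbergen type studied in \cite{P17}, with a quadratic production cost and absolutely continuous marginals. For marginals with bounded densities, we also obtain the corresponding improvement of the entropic estimate in \cite{NP}.

The main idea is to apply Minty's argument to \emph{pairs} of matches involving the same buyer at the same marginal utility. The stability inequalities for the two matches can be given different weights, and the imbalance between the weights becomes the angle $\theta$. The Cauchy--Schwarz inequality, used as in the Loomis--Whitney inequality, turns the resulting bound on pairs into a bound on matches. We claim no novelty for the observation that antisymmetric forms constrain \emph{smooth} solutions; see Kim and McCann \cite{KM}, and compare \cite{Pthesis}. The signatures which arise are, algebraically, the Levine--Tristram signatures of knot theory \cite{Levine,Tristram}. The min-max identity behind sharpness is a real relative of the description of higher rank numerical ranges by Li and Sze \cite{LS}, and we derive it from Williamson's normal form \cite{Williamson}.

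Section two sets up the model, and section three contains the main results. Section four treats any number of marginals: there we prove a bound involving only an antisymmetric matrix, and show that linear solutions need not be extremal once there are seven marginals. Examples and a conclusion follow. The longer proofs are collected in an appendix.

\section{The general model and basic properties}

Buyers, sellers and goods are parameterized by compact sets $X\subset\R^{n_1}$, $Y\subset\R^{n_2}$ and $Z\subset\R^{n_3}$. We set $N=n_1+n_2+n_3$ and write $w=(w_1,w_2,w_3)=(x,y,z)$. The function $s$ is always assumed to be $C^2$ on an open set containing $X\times Y\times Z$.

In the hybrid model, probability measures $\mu$ on $X$ and $\nu$ on $Y$ are given. We separate out a production cost $h(z)$, which need only be continuous, so that the joint surplus is $s(x,y,z)-h(z)$. A probability measure $\gamma$ on $X\times Y\times Z$ with first two marginals $\mu$ and $\nu$ is a \emph{stable matching} if there are continuous payoffs $U$ and $V$ with
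$$
U(x)+V(y)\ge s(x,y,z)-h(z)
$$
everywhere, and with equality on the support $\spt\gamma$.

\subsection{Connection to tripartite matching}

In the tripartite problem, the third marginal $\alpha$ is given too, and $\gamma$ is \emph{optimal} if it attains
\begin{equation}\label{tri}
T=\max\Big\{\int s\,d\gamma:\ \gamma\text{ has marginals }\mu,\nu,\alpha\Big\}.
\end{equation}
The duality theorem (see \cite{Kellerer} and \cite[Section 2]{NP}) provides functions $U,V,W$ such that
\begin{equation}\label{gap}
\Phi:=U(x)+V(y)+W(z)-s(x,y,z)\ge0,\qquad \int U d\mu+\int Vd\nu+\int Wd\alpha=T.
\end{equation}
Each may be taken to be the $s$-transform of the others, and hence Lipschitz and, on convex domains, semi-convex. A measure with the given marginals is optimal exactly when $\Phi$ vanishes on its support.

Comparing the definitions, with $h=W$, we see that a stable matching is optimal for its own three marginals, and that an optimal measure is a stable matching for some Lipschitz production cost. The two problems therefore have the same possible supports. Our upper bounds use only the following property of these sets. Here $(w_i',w_{-i})$ denotes $w$ with its $i$th component replaced by $w_i'$.

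\begin{definition}\textbf{(Monotone sets)}
For $\delta\ge0$, a set $S\subset X\times Y\times Z$ is \emph{$\delta$-monotone} if, for all $w,w'\in S$ and each $i$,
$$
s(w_i',w_{-i})+s(w_i,w'_{-i})\le s(w)+s(w')+2\delta^2.
$$
It is \emph{monotone} if this holds with $\delta=0$.
\end{definition}

Adding the inequalities $\Phi\ge0$ at the two exchanged points shows that $\{\Phi\le\delta^2\}$ is $\delta$-monotone. In particular, supports of stable matchings and of optimal measures are monotone. Adding functions of a single $w_i$ to $s$ does not affect $\delta$-monotonicity.

\section{Dimension of the support of matching measures}

Fix $w_0\in X\times Y\times Z$, and let $A=D^2_{xy}s$, $B=D^2_{xz}s$ and $C=D^2_{yz}s$, evaluated at $w_0$. No assumption is made on the ranks of these matrices. Set
$$
G_\theta=\begin{bmatrix}0&e^{\ii\theta}A&B\\ e^{-\ii\theta}A^T&0&C\\ B^T&C^T&0\end{bmatrix},\qquad G=G_0 .
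$$
Writing $\lambda_-$ for the number of negative eigenvalues, we define
\begin{equation}\label{defd}
d=d(w_0):=\min_{|\theta|<\pi/2}\big[N-\lambda_-(G_\theta)\big].
\end{equation}
The term $\theta=0$ is the signature bound of \cite{P12,P17}. Conjugating by diagonal unitary matrices moves the phase from $A$ to $B$ or $C$, and complex conjugation replaces $\theta$ by $-\theta$. Neither operation changes the eigenvalues, so $d$ is unchanged when the roles of $x$, $y$ and $z$ are permuted.

\begin{theorem}\label{upper}\textbf{(Upper bound)}
There are a closed neighbourhood $O$ of $w_0$ and a constant $\kappa$, depending only on $s$ and $w_0$, with the following properties.
\begin{enumerate}
\item If $0<\delta\le r$, every $\delta$-monotone subset of $O$ of diameter at most $r$ can be covered by $\kappa(r/\delta)^d$ balls of radius $\delta$.
\item Every compact monotone subset of $O$ has finite Hausdorff measure $\mathcal H^d$, and is covered, up to an $\mathcal H^d$-null set, by countably many $d$-dimensional Lipschitz graphs.
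\end{enumerate}
In particular, both conclusions apply to $O\cap\spt\gamma$ for every stable matching or optimal measure $\gamma$, whatever the marginals and the production cost.
\end{theorem}

We call a linear subspace \emph{optimal} if every compactly supported probability measure on it is optimal for its own marginals.

\begin{theorem}\label{sharp}\textbf{(Sharpness)}
For all real matrices $A$, $B$ and $C$ of compatible sizes, the surplus
\begin{equation}\label{bilinear}
s(x,y,z)=x^TAy+x^TBz+y^TCz
\end{equation}
has an optimal subspace of dimension $d$. Consequently, $d$ is the largest Hausdorff dimension of the support of a compactly supported optimal measure for \eqref{bilinear}. It is also the largest such dimension for stable matchings, as the production cost varies.
\end{theorem}

Both theorems are proven in the appendix, but the origin of the phase can be explained here. For $v=(x,y,z)\in\R^N$, let $q_i(v)=v_i\cdot(Gv)_i$ and $\ell_iv=(v_i,(Gv)_i)$. Thus
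$$
q_2(v)=x^TAy+y^TCz,\qquad q_3(v)=x^TBz+y^TCz,\qquad \ell_1v=(x,Ay+Bz).
$$
For the surplus \eqref{bilinear}, monotonicity says that every difference $v$ of two points of $S$ satisfies $q_i(v)\ge0$ for each $i$. All combinations of the $q_i$ with positive coefficients are congruent to $G$, so weighting these inequalities gains nothing. This changes when we consider two vectors with the same image under $\ell_1$.

\begin{lemma}\label{key}
There is a linear map $P:\R^N\times\R^N\to\R^{2d-n_1}$ such that the conditions
$$
\ell_1v=\ell_1v',\qquad P(v,v')=0,\qquad q_i(v)\ge0\ \text{ and }\ q_i(v')\ge0\ \text{ for }i=2,3
$$
force $v=v'=0$.
\end{lemma}

\begin{proof}
Let $\theta$ attain the minimum in \eqref{defd}. On $\mathcal W=\{(v,v'):\ell_1v=\ell_1v'\}$, consider
$$
Q=\frac{1+\sin\theta}4\,\big[q_2(v)+q_3(v')\big]+\frac{1-\sin\theta}4\,\big[q_3(v)+q_2(v')\big].
$$
It suffices to show that $Q$ is negative definite on a subspace of $\mathcal W$ of codimension at most $2d-n_1$. We can then take for $P$ any linear map whose kernel meets $\mathcal W$ in that subspace.

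Write $v=(x,y,z)$, $v'=(x,y',z')$, $y_\pm=(y\pm y')/2$ and $z_\pm=(z\pm z')/2$. In these variables $\mathcal W$ is given by $Ay_-+Bz_-=0$, so $\dim\mathcal W=2N-n_1-\rho$, where $\rho=\rank[A\ B]$. Moreover,
$$
Q=\tfrac12x^T\big[A(y_++\sin\theta\,y_-)+B(z_+-\sin\theta\,z_-)\big]+y_+^TCz_++y_-^TCz_- .
$$
Introduce a further variable $\eta\in\R^{n_1}$, and put
$$
\mathbf x=\tfrac12\cos\theta\,x+\ii\eta,\qquad \mathbf y=y_++\ii e^{-\ii\theta}y_-,\qquad \mathbf z=z_++\ii e^{\ii\theta}z_- .
$$
As $\cos\theta>0$, this is a real linear isomorphism from $\R^{2N}$ to $\mathbb C^N$. Expanding gives
$$
\re\big(\mathbf x^*A\mathbf y+\mathbf x^*B\mathbf z+e^{-\ii\theta}\mathbf y^*C\mathbf z\big)=\cos\theta\,\big[Q+\eta\cdot(Ay_-+Bz_-)\big].
$$
The left hand side is unitarily equivalent to the form of $\frac12G_\theta$. It is therefore negative definite on a subspace of real dimension $2(N-d)$. Intersecting with $\{Ay_-+Bz_-=0\}$ leaves dimension at least $2(N-d)-\rho$. On this intersection $Q$ is negative definite, so forgetting $\eta$ is injective. The image is a subspace of $\mathcal W$ on which $Q$ is negative definite, of codimension at most
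$$
(2N-n_1-\rho)-(2N-2d-\rho)=2d-n_1.\qedhere
$$
\end{proof}

Roughly speaking, pairs of matches lying over the same value of $(x,D_xs)$ then form a set of dimension at most $2d-n_1$. The values of $(x,D_xs)$ form a set of dimension at most $n_1$, and so the matches themselves have dimension at most $d$.

\subsection{Spaces of equal dimension}

Suppose that $n_1=n_2=n_3=n$ and that $B$ and $C$ are invertible. Replacing $x$ by $B^Tx$ and $y$ by $C^Ty$ turns \eqref{bilinear} into
\begin{equation}\label{normal}
s(x,y,z)=x^TMy+(x+y)\cdot z,\qquad M=B^{-1}A(C^T)^{-1}.
\end{equation}
Let $j(M)$ be the largest dimension of a subspace $L\subset\R^n$ on which the bilinear form $a^TMb$ is \emph{symmetric and negative semi-definite}.

\begin{proposition}\label{formula}
In this setting, $d=n+j(M)$. In particular,
$$
d\le 2n-\tfrac12\rank(M-M^T),
$$
and so $d\le\lceil3n/2\rceil$ for $M$ outside a proper algebraic subset.
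\end{proposition}

The proof is in the appendix. The signature bound is what one gets by dropping the word ``symmetric''; it equals $2n$ whenever $M+M^T<0$. If $A$ is invertible too, then $M^{-1}=D^2_{zy}s[D^2_{xy}s]^{-1}D^2_{xz}s$ is the matrix appearing in \cite{P17}. It is congruent to $M^T$, so it may be used in place of $M$.

The subspace $L$ has an economic meaning: it consists of directions of sorting which a suitable production technology makes irrelevant.

\begin{proposition}\label{tinbergen}\textbf{(Extremal hybrid markets)}
Suppose that $M$ is symmetric and negative definite on a subspace $L$ of dimension $j$. There are a positive definite matrix $H$ and a subspace $K\subset\R^{3n}$ of dimension $n+j$, projecting onto each of the three factors, such that every compactly supported probability measure on $K$ is stable for the surplus \eqref{normal} and the production cost $h(z)=\frac12z^TH^{-1}z$.
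\end{proposition}

\begin{proof}
In block form with respect to $L\oplus L^\perp$, set
$$
H=\begin{bmatrix}-M_{11}&-M_{21}^T\\-M_{21}&\tau I\end{bmatrix}.
$$
This matrix is symmetric, and positive definite for large $\tau$. Since $M+H$ vanishes on $L$, the matrix $F=(M+H)^T$ maps into $L^\perp$. If $E$ is the orthogonal projection onto $L^\perp$, then $x^T(M+H)y=Fx\cdot Ey$. With $U(x)=\frac12x^THx+\frac12|Fx|^2$ and $V(y)=\frac12y^THy+\frac12|Ey|^2$, we obtain
\begin{equation}\label{squares}
U+V+h-s=\tfrac12\big|H^{-1/2}\big(z-H(x+y)\big)\big|^2+\tfrac12|Fx-Ey|^2 .
\end{equation}
This is non-negative, and vanishes on $K=\{Fx=Ey,\ z=H(x+y)\}$. For large $\tau$, each of $E$, $F$ and $E+F$ maps onto $L^\perp$. Hence $\dim K=n+j$, and each of $x$, $y$ and $x+y$ takes all values on $K$.
\end{proof}

The function $j(M)$ is integer valued and upper semi-continuous, so it is locally constant on an open and dense set. For $M$ in this set, $j(M+\epsilon I)=j(M)$ for small $\epsilon>0$, and the proposition applies with $j=j(M)$. The uniform measure on a ball in $K$ then attains the dimension $d$, and all three of its marginals have bounded densities.

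\subsection{Matching with noise}

For $\sigma>0$, let $T_\sigma$ be the maximum of
$$
\int s\,d\gamma-\sigma\,\mathrm{Ent}(\gamma\,|\,\mu\otimes\nu\otimes\alpha)
$$
over measures with marginals $\mu,\nu,\alpha$, where $\mathrm{Ent}$ is relative entropy. Nenna and Pegon \cite{NP} proved the next estimate with the signature bound in place of $d$. Given Theorem \ref{upper}, the deduction follows their argument and that of \cite{CPT}.

\begin{corollary}
Assume that $\mu$, $\nu$ and $\alpha$ have bounded densities, and let $d^*$ be the maximum of $d(w)$ over $X\times Y\times Z$. Then there is a constant $\kappa$ such that, for $0<\sigma<1$,
$$
T-T_\sigma\ge\frac{N-d^*}2\,\sigma\log\frac1\sigma-\kappa\sigma .
$$
The coefficient $(N-d^*)/2$ is attained for the surplus \eqref{normal}, for an open and dense set of $M$ and suitable marginals with bounded densities.
\end{corollary}

\begin{proof}
Let $\pi=\mu\otimes\nu\otimes\alpha$, and let $\Phi$ be as in \eqref{gap}. The Gibbs variational principle gives $T-T_\sigma\ge-\sigma\log\int e^{-\Phi/\sigma}d\pi$. Cover $X\times Y\times Z$ by finitely many of the neighbourhoods in Theorem \ref{upper}. Part 1 yields $\pi\{\Phi\le t\}\le\kappa t^{(N-d^*)/2}$ for $0<t\le1$, and this is trivial for $t>1$. Hence
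$$
\int e^{-\Phi/\sigma}d\pi=\int_0^\infty e^{-u}\,\pi\{\Phi\le\sigma u\}\,du\le\kappa'\sigma^{(N-d^*)/2},
$$
which proves the inequality.

For the last assertion, let $\gamma$ be uniform on a ball in the subspace $K$ of Proposition \ref{tinbergen}, with $\dim K=d$. We use the block approximation of \cite{CDPS}: on each cube of a grid of side $\delta=\sqrt\sigma$, replace $\gamma$ by the multiple of $\pi$ with the same mass. This preserves the marginals, and by \eqref{squares} it loses $O(\delta^2)$ in surplus. Each cube has $\gamma$-mass $O(\delta^d)$ and each marginal meets $O(\delta^{-n})$ cubes, so the relative entropy is at most $(N-d)\log(1/\delta)+O(1)$.
\end{proof}

\section{Matching with more than three sides}

Now let $w=(w_1,\dots,w_m)$, with $w_i$ in a compact subset of $\R^{n_i}$ and $N=\sum n_i$, and let $s$ be $C^2$ near the product. Optimality, duality and monotonicity are as before. We do not have an exact formula here, but the antisymmetric part of our bound survives. For $t\in\R^m$, let $\Omega_t(w)$ be the antisymmetric $N\times N$ matrix with blocks $(t_i-t_l)D^2_{w_iw_l}s(w)$.

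\begin{theorem}\label{many}
For every $m\ge2$, every $t\in\R^m$ and every non-empty compact monotone set $S$,
$$
\dim_HS\le\max_{w\in S}\Big[N-\tfrac12\rank\Omega_t(w)\Big].
$$
In particular, this holds for the support of any optimal measure.
\end{theorem}

The proof, which uses a Brascamp--Lieb inequality, is in the appendix. If the $t_i$ are distinct, $\Omega_t$ can be any antisymmetric matrix with zero diagonal blocks. When all $n_i=n$, such a matrix generically has rank $2\lfloor mn/2\rfloor$, and where this holds the bound is $\lceil mn/2\rceil$. By comparison, there are surpluses with solutions of dimension $(m-1)n$ \cite[Example 3.2]{P12}.

Theorems \ref{upper} and \ref{sharp} show that with three marginals, linear solutions are extremal for every bilinear surplus. This fails for large $m$.

\begin{proposition}\label{cantor}
Let $m\ge7$ and $\epsilon>0$. There is a surplus $\sum_{i<l}c_{il}w_iw_l$ on $\R^m$ for which every optimal subspace has dimension at most $2$, while some compactly supported optimal measure has support of Hausdorff dimension greater than $(m-2)/2-\epsilon$.
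\end{proposition}

The construction is given in the appendix.

\section{Examples}

All the examples have the form \eqref{normal} after a linear change of variables. We write $J$ for the standard symplectic matrix.

\begin{example}\textbf{(One dimensional types)}
For $s=xy+xz-yz$ we have $M=-1$ and $d=2$. Proposition \ref{tinbergen} returns $h(z)=z^2/2$ and the plane $x=y+z$. This is the non-pure matching in \cite[Section 6.3]{P17}. Proposition \ref{tinbergen} thus shows that, for an open and dense set of $M$, a higher dimensional version of that example is extremal.
\end{example}

\begin{example}\textbf{(A small asymmetric interaction)}
Let $n$ be even and $M=-I+\epsilon J$. The signature bound is $2n$ for every $\epsilon$, and it is attained when $\epsilon=0$. For $\epsilon\ne0$, the subspace $L$ must be isotropic for $J$, so $d=3n/2$. An arbitrarily small asymmetry therefore lowers the maximal dimension by $n/2$, and no choice of production cost or marginals can restore it.
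\end{example}

\begin{example}\textbf{(Intermediate angles are needed)}
Let $n=4$ and, using $2\times2$ blocks, set
$$
M=(I+J)\oplus(-I+2J),\qquad M'=(I+2J)\oplus(-I+J).
$$
For both matrices, the signature bound and the rank bound in Proposition \ref{formula} equal $6$. By \eqref{toM} below, $d-4$ is the least number of non-positive terms, over $t\ge0$, among
$$
1\pm t,\ -1\pm2t\quad\text{for }M,\qquad\qquad 1\pm2t,\ -1\pm t\quad\text{for }M'.
$$
For $M$ this gives $d=5$, and the minimum is attained only for $\frac12<t<1$. For $M'$ it gives $d=6$, although the two blocks of $M'$ have $d=2$ and $d=3$ separately. Merging two markets with no interaction between them can thus increase the maximal dimension beyond the sum of its parts.
\end{example}

\section{Conclusion}

For hybrid and tripartite matching with a $C^2$ surplus, the number \eqref{defd} is the best bound on the dimension of the support that can be read off from the mixed second derivatives. It requires no regularity of the marginals, and it is attained by linear solutions for every bilinear surplus. We do not know whether linear solutions remain extremal with four, five or six marginals. We also leave open how much further the dimension may drop, for a given non-linear surplus, because of its higher derivatives.

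\begin{appendices}
\section{Proofs}

Below, $\kappa$ denotes a constant which may change from line to line.

\subsection{First order consequences of monotonicity}\label{first}

This subsection applies to any number of marginals. Let $G$ be the off-diagonal part of $D^2s(w_0)$, and define $q_i(v)=v_i\cdot(Gv)_i$ and $\ell_iv=(v_i,(Gv)_i)$ as before. After subtracting from $s$ a quadratic function of each $w_i$, we may assume $D^2s(w_0)=G$. Given $0<\epsilon\le1/4$, let $O$ be a product of closed balls around $w_0$ on which $\|D^2s-G\|\le\epsilon$. Set
$$
p_i(w)=D_{w_i}s(w),\qquad \Pi_i(w)=(w_i,p_i(w)),\qquad \xi_i(w)=w_i+p_i(w).
$$
For $w,w'\in O$, write $v=w'-w$, and let $\Delta$ denote the increment of a function from $w$ to $w'$. Then
\begin{equation}\label{lin}
|\Delta\Pi_i-\ell_iv|=|\Delta p_i-(Gv)_i|\le\epsilon|v|.
\end{equation}
Taylor's theorem in the $i$th variable gives
\begin{align*}
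s(w_i',w_{-i})&\ge s(w)+p_i(w)\cdot v_i-\tfrac\epsilon2|v_i|^2,\\
s(w_i,w'_{-i})&\ge s(w')-p_i(w')\cdot v_i-\tfrac\epsilon2|v_i|^2 .
\end{align*}
If $w$ and $w'$ belong to a $\delta$-monotone set, adding these yields
\begin{equation}\label{mono}
v_i\cdot\Delta p_i\ge-\epsilon|v_i|^2-2\delta^2 .
\end{equation}
Combining \eqref{mono} with \eqref{lin}, we get
\begin{equation}\label{cone}
q_i(v)\ge-2\epsilon|v|^2-2\delta^2 .
\end{equation}
Finally, expanding $|v_i+\Delta p_i|^2$ and using \eqref{mono} gives Minty's inequality in the form
\begin{equation}\label{minty}
|\Delta\Pi_i|^2\le2|\Delta\xi_i|^2+8\delta^2 .
\end{equation}

\subsection{Proof of the upper bound: Theorem \ref{upper}}

\begin{proof}
\emph{Step 1: a stable form of Lemma \ref{key}.} There are $\epsilon_0>0$ and $\kappa_0$ such that, if $v$ and $v'$ both satisfy \eqref{cone} for $i=2,3$, with $\epsilon\le\epsilon_0$ and some $\delta\ge0$, then
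\begin{equation}\label{stable}
|v|+|v'|\le\kappa_0\big(|P(v,v')|+|\ell_1(v-v')|+\delta\big).
\end{equation}
Otherwise, we could take counterexamples with $\epsilon_0=1/k$ and $\kappa_0=k$, and scale $(v,v',\delta)$ so that $|v|+|v'|=1$. A limit point as $k\to\infty$ would contradict Lemma \ref{key}.

Fix $\epsilon\le\min\{1/4,\epsilon_0,1/(2\kappa_0)\}$, and choose $O$ as in Section \ref{first}. Since $d$ is symmetric in the three variables, we may take $\epsilon$ small enough that the same holds with the roles of the variables permuted.

\emph{Step 2: counting.} Let $S\subset O$ be $\delta$-monotone, with diameter at most $r$, where $0<\delta\le r$. Let $S'$ be a maximal $\delta$-separated subset of $S$. Divide $\R^{n_1}$ into a grid of cubes of side $\delta$, and let $k_\delta$ be the number of cubes meeting $\xi_1(S)$. Call $(w,w')\in S'\times S'$ a \emph{close pair} if $\xi_1(w)$ and $\xi_1(w')$ lie in the same cube. By \eqref{minty}, a close pair satisfies $|\Pi_1(w)-\Pi_1(w')|\le\kappa\delta$.

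Take two close pairs $(w,w')$ and $(\tilde w,\tilde w')$, and put $v=\tilde w-w$ and $v'=\tilde w'-w'$. By \eqref{lin},
\begin{align*}
|\ell_1(v-v')|&\le|\Pi_1(\tilde w)-\Pi_1(\tilde w')|+|\Pi_1(w)-\Pi_1(w')|+\epsilon(|v|+|v'|)\\
&\le\kappa\delta+\epsilon(|v|+|v'|).
\end{align*}
Both $v$ and $v'$ satisfy \eqref{cone}. As $\kappa_0\epsilon\le1/2$, inequality \eqref{stable} gives
$$
|v|+|v'|\le\kappa\big(|P(\tilde w,\tilde w')-P(w,w')|+\delta\big).
$$
Since $S'$ is $\delta$-separated, only a bounded number of close pairs can be mapped by $P$ into any one ball of radius $\delta$. The set $P(S\times S)\subset\R^{2d-n_1}$ has diameter at most $\kappa r$, so there are at most $\kappa(r/\delta)^{2d-n_1}$ close pairs. By the Cauchy--Schwarz inequality, there are at least $(\#S')^2/k_\delta$ of them. Therefore
\begin{equation}\label{count}
(\#S')^2\le\kappa\,k_\delta\,(r/\delta)^{2d-n_1}.
\end{equation}
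As $k_\delta\le\kappa(r/\delta)^{n_1}$, and the balls of radius $\delta$ centred on $S'$ cover $S$, part 1 follows.

\emph{Step 3: absolute continuity.} Let $S\subset O$ be compact and monotone. Then \eqref{count} holds for all small $\delta$, with $r$ the diameter of $O$. Since $\xi_1(S)$ is compact, $k_\delta\delta^{n_1}$ tends to its Lebesgue measure $\mathcal L^{n_1}(\xi_1(S))$ as $\delta\to0$. The same argument applies to the other two variables, so
\begin{equation}\label{LW}
\mathcal H^d(S)^2\le\kappa\,\mathcal L^{n_i}(\xi_i(S)),\qquad i=1,2,3 .
\end{equation}
In particular, $\mathcal H^d(S)<\infty$. Applying \eqref{LW} to compact subsets of $S$ and using inner regularity, we find that $\mathcal H^d(S\cap\xi_i^{-1}(E))=0$ for every Lebesgue null Borel set $E$.

\emph{Step 4: rectifiability.} By \eqref{minty} with $\delta=0$, there are Lipschitz maps $\phi_i:\R^{n_i}\to\R^{2n_i}$ with $\Pi_i=\phi_i\circ\xi_i$ on $S$. By Step 3 and the theorems of Lebesgue and Rademacher, $\mathcal H^d$-almost every $w\in S$ has the following property: for each $i$, $\xi_i(w)$ is a density point of $\xi_i(S)$ and a point of differentiability of $\phi_i$.

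Fix such a $w$, let $R_i$ be the range of $D\phi_i(\xi_i(w))$, and set
$$
K_w=\{v\in\R^N:\ D\Pi_i(w)v\in R_i\text{ for }i=1,2,3\}.
$$
Differentiating $\Pi_i=\phi_i\circ\xi_i$ along sequences in $S$ shows that $K_w$ contains every limit of $(w'-w)/|w'-w|$ as $w'\to w$ in $S$.

We claim that $\dim K_w\le d$. At a density point, every direction is a limit of rescaled increments within $\xi_i(S)$. Hence \eqref{mono} gives $a\cdot b\ge-\epsilon|a|^2$ for all $(a,b)\in R_i$. Since $\|D\Pi_i(w)-\ell_i\|\le\epsilon$, each $v\in K_w$ satisfies \eqref{cone} with $\delta=0$. As $\dim R_1\le n_1$, the subspace
$$
\{(v,v')\in K_w\times K_w:\ D\Pi_1(w)(v-v')=0\}
$$
has dimension at least $2\dim K_w-n_1$. On it, $|\ell_1(v-v')|\le\epsilon(|v|+|v'|)$, so $P$ is injective there by \eqref{stable}. Thus $2\dim K_w-n_1\le2d-n_1$, proving the claim.

Now fix a countable dense family of $d$-dimensional subspaces of $\R^N$. For each $w$ as above, there are a member $E$ of this family and an integer $k$ such that $w'-w$ makes an angle of at most $\pi/4$ with $E$, whenever $w'\in S$ and $0<|w'-w|<1/k$. The points with given $E$ and $k$, in any set of diameter less than $1/k$, lie on a Lipschitz graph over $E$. This proves part 2.
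\end{proof}

\subsection{Proof of the formula in equal dimensions: Proposition \ref{formula}}

\begin{proof}
Write $M=\Sigma+\Omega$, with $\Sigma$ symmetric and $\Omega$ antisymmetric, and let $\lambda_{\le0}$ count non-positive eigenvalues. With $\mathbf u=\mathbf x+\mathbf y$, the Hermitian form of $\frac12G_\theta$ for \eqref{normal} is
$$
\re\big(e^{\ii\theta}\mathbf x^*M\mathbf y+\mathbf u^*\mathbf z\big)=-\re\big(e^{\ii\theta}\mathbf y^*M\mathbf y\big)+\re\mathbf u^*\big(\mathbf z+e^{\ii\theta}M\mathbf y\big).
$$
In the independent variables $\mathbf y$, $\mathbf u$ and $\mathbf z+e^{\ii\theta}M\mathbf y$, the last term contributes $n$ positive and $n$ negative eigenvalues. The Hermitian part of $e^{\ii\theta}M$ is $\cos\theta\,(\Sigma+\ii t\Omega)$, with $t=\tan\theta$. Therefore
\begin{equation}\label{toM}
d=n+\min_{t\in\R}\lambda_{\le0}(\Sigma+\ii t\Omega).
\end{equation}
We must show that this minimum equals $j(M)$. If $M$ is symmetric and non-positive on $L$, then $\Sigma+\ii t\Omega$ is non-positive on the complexification of $L$. So the minimum is at least $j(M)$.

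For the reverse inequality, note that subtracting a positive definite matrix from $\Sigma$ cannot decrease the minimum, and that $j$ is upper semi-continuous. It therefore suffices to treat a dense set of $\Sigma$, with $\Omega$ fixed. We may thus assume that $\Sigma$ is non-degenerate on $V_0=\ker\Omega$. Let $V_1$ be the $\Sigma$-orthogonal complement of $V_0$; the form $\Omega$ is non-degenerate on $V_1$. Perturbing $\Sigma$ on $V_1$ only, we may also assume that the operator $\Lambda=\Omega^{-1}\Sigma$ on $V_1$ has distinct, non-zero eigenvalues. (This excludes the zero set of a non-trivial polynomial.)

The operator $\Lambda$ is skew for both forms. Hence eigenvectors whose eigenvalues do not sum to zero are orthogonal for the complex bilinear extensions of both. This gives a decomposition of $\R^n$, orthogonal for both forms, into pieces of three kinds.
\begin{enumerate}
\item The space $V_0$.
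\item The space $V_+\oplus V_-$, where $V_\pm$ correspond to the eigenvalues with positive and negative real part. Both forms vanish on each of $V_\pm$, so these have equal dimensions. For every real $t$, the Hermitian form $\Sigma+\ii t\Omega=\Omega(\Lambda+\ii t)$ is non-degenerate here and vanishes on a subspace of half the dimension. It therefore has exactly $\dim V_+$ non-positive eigenvalues.
\item Planes corresponding to pairs of imaginary eigenvalues. On each, $\Sigma$ is definite, and there is a basis in which $\Omega=J$ and either $\Sigma=\alpha_kI$ or $\Sigma=-\beta_lI$. The positive numbers $\alpha_k$ and $\beta_l$ are all distinct.
\end{enumerate}
Let $a$ be the negative index of $\Sigma$ on $V_0$ plus $\dim V_+$, and let $b$ be the number of negative planes. For $t\ge0$,
\begin{equation}\label{count2}
\lambda_{\le0}(\Sigma+\ii t\Omega)=a+b+\#\{k:\alpha_k\le t\}+\#\{l:\beta_l\ge t\}.
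\end{equation}

Form a bipartite graph by joining $\alpha_k$ to $\beta_l$ when $\alpha_k<\beta_l$. By K\"onig's theorem, it has a matching and a vertex cover of the same size $c$. Take $t$ slightly larger than the largest $\beta_l$ outside the cover, or $t=0$ if there is none. Every $\alpha_k\le t$ and every $\beta_l\ge t$ then belongs to the cover. So \eqref{count2} is at most $a+b+c$ for this $t$.

It remains to construct a subspace of dimension $a+b+c$ on which $\Omega=0$ and $\Sigma\le0$. The first two pieces supply $a$ dimensions. Each of the $b-c$ unmatched negative planes supplies a line. For a matched pair of planes, with bases $e_1,e_2$ and $f_1,f_2$, we take the span of $e_1+f_1$ and $e_2-f_2$, on which $\Omega=0$ and $\Sigma=(\alpha_k-\beta_l)I<0$. The total dimension is $a+(b-c)+2c$, as required.

Finally, a subspace on which $\Omega$ vanishes has dimension at most $n-\frac12\rank\Omega$, and the generic rank of $\Omega$ is $2\lfloor n/2\rfloor$. This gives the remaining assertions.
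\end{proof}

\subsection{Proof of sharpness: Theorem \ref{sharp}}

\begin{proof}
We construct the subspace by induction on $N$, allowing factors of dimension zero. The case $N=0$ is trivial.

Suppose first that $A$, $B$, $C$ and their transposes are all injective. They are then square and invertible, and we may assume that $s$ has the form \eqref{normal}. By Proposition \ref{formula}, $M$ is symmetric and non-positive on a subspace of dimension $d-n$. Applying Proposition \ref{tinbergen} to $M-I/k$ gives an optimal subspace $K_k$ of dimension $d$ for the corresponding surplus $s_k$. Along a subsequence, $K_k$ converges to a subspace $K$ of dimension $d$.

Let $\gamma$ be a compactly supported probability measure on $K$, and let $\gamma_k$ be its orthogonal projection onto $K_k$. This projection moves points by a distance tending uniformly to zero. By gluing, any $\tilde\gamma$ with the marginals of $\gamma$ is therefore the limit of measures $\tilde\gamma_k$ with the marginals of $\gamma_k$. Passing to the limit in $\int s_k\,d\tilde\gamma_k\le\int s_k\,d\gamma_k$ shows that $\gamma$ is optimal for $s$.

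Otherwise, after permuting the variables, there is an $x_0\ne0$ with $A^Tx_0=0$. Set $b=B^Tx_0$. Restrict $s$ to $x\in x_0^\perp$ and $z\in b^\perp$, and let $G'_\theta$, $N'$ and $d'$ refer to the restricted surplus.

If $b=0$, then $N=N'+1$ and $\lambda_-(G_\theta)=\lambda_-(G'_\theta)$. If $b\ne0$, write $\mathbf x=\mathbf x'+\lambda x_0$ and $\mathbf z=\mathbf z'+\zeta b/|b|^2$. The form of $\frac12G_\theta$ is then that of $\frac12G_\theta'$ plus
$$
\re\big[\,\overline{(\lambda+f(\mathbf x',\mathbf y))}\,\zeta\,\big],
$$
where $f$ is linear. So $N=N'+2$ and $\lambda_-(G_\theta)=\lambda_-(G_\theta')+1$. In both cases, $d=d'+1$.

By induction, the restricted surplus has an optimal subspace $K'$ of dimension $d'$. Let $K=K'\oplus\R(x_0,0,0)$. Any measure with the same marginals as a measure on $K$ is concentrated on $\{z\in b^\perp\}$, where $s$ does not depend on the $x_0$ component of $x$. Projecting out that component reduces the optimality of $K$ to that of $K'$. This completes the induction.

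The uniform measure on a ball in $K$ has support of dimension $d$, and is a stable matching for the production cost $h=W$ from \eqref{gap}. Theorem \ref{upper} excludes supports of larger dimension.
\end{proof}

\subsection{Proof of the bound for several marginals: Theorem \ref{many}}

Let $\mathcal N(E,\delta)$ be the least number of sets of diameter at most $\delta$ needed to cover $E$. We use the following case of the Brascamp--Lieb inequality of Bennett, Carbery, Christ and Tao \cite[Theorem 2.5]{BCCT}. If linear maps $\ell_0,\dots,\ell_m$ on $\R^N$ satisfy
\begin{equation}\label{BLcond}
2\dim V\le\sum_{i=0}^m\dim\ell_iV\quad\text{for every subspace }V\subset\R^N,
\end{equation}
then there is a constant $\kappa$ such that, for all bounded $E$ and all $\delta>0$,
\begin{equation}\label{BL}
\mathcal N(E,\delta)^2\le\kappa\prod_{i=0}^m\mathcal N(\ell_iE,\delta).
\end{equation}
To deduce this from their statement, scale to $\delta=1$, take all exponents equal to $2$, and use the indicator functions of the images of the unit neighbourhood of $E$.

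\begin{proof}
Fix $w_0\in S$ and write $\Omega=\Omega_t(w_0)$. Let $\ell_1,\dots,\ell_m$ be as in Section \ref{first}, and let $\ell_0$ be the orthogonal projection onto $\ker\Omega$. We first verify \eqref{BLcond}. Define a linear map $\Psi:\bigoplus_{i=1}^m\ell_iV\to(\R^N)^*$ by
$$
\Psi\big((a_i,b_i)_i\big)(u)=\sum_i\big[a_i\cdot(Gu)_i-b_i\cdot u_i\big].
$$
For $v\in V$, the symmetry of $G$ gives $\Psi((\ell_iv)_i)=0$, so $\dim\ker\Psi\ge\dim V$. On the other hand, $\Psi((t_i\ell_iv)_i)(u)=v^T\Omega u$, so $\rank\Psi\ge\dim\Omega V$. Consequently,
$$
\sum_{i=1}^m\dim\ell_iV\ge\dim V+\dim\Omega V=2\dim V-\dim(V\cap\ker\Omega).
$$
As $\dim\ell_0V\ge\dim(V\cap\ker\Omega)$, condition \eqref{BLcond} follows.

Fix $0<\epsilon\le1/4$ and the corresponding neighbourhood $O$ from Section \ref{first}. Let $E\subset S\cap O$ have diameter at most $r$. For $i\ge1$, inequality \eqref{minty} shows that $\Pi_i(E)$ is a Lipschitz image of a subset of $\R^{n_i}$ of diameter at most $\kappa r$. By \eqref{lin}, $\ell_iE$ lies within distance $\epsilon r$ of a translate of $\Pi_i(E)$. Hence $\mathcal N(\ell_iE,\epsilon r)\le\kappa\epsilon^{-n_i}$. Also, $\mathcal N(\ell_0E,\epsilon r)\le\kappa\epsilon^{-(N-\rank\Omega)}$. Now \eqref{BL} yields
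$$
\mathcal N(E,\epsilon r)\le\kappa\,\epsilon^{-D},\qquad D=N-\tfrac12\rank\Omega,
$$
with $\kappa$ independent of $\epsilon$, $r$ and $E$. Iterating over the scales $\epsilon^k$ gives
$$
\dim_H(S\cap O)\le D+\frac{\log\kappa}{\log(1/\epsilon)}.
$$
Thus, for any $\eta>0$, each $w_0\in S$ has a neighbourhood in which $S$ has dimension at most $N-\frac12\rank\Omega_t(w_0)+\eta$. Finitely many of these cover $S$, and we let $\eta\to0$.
\end{proof}

\subsection{Proof that linear solutions need not be extremal: Proposition \ref{cantor}}

\begin{proof}
Let $b$ be a large integer, and set $R=m^2b$ and $\beta=4m^3b^2$. Define
$$
f_1(w)=\sum_{i=1}^m(R+i)w_i,\qquad f_2(w)=\sum_{i=1}^m(R+1+i)w_i,\qquad s=-f_1f_2 .
$$
Discarding the terms $w_i^2$ does not affect optimality, and puts $s$ in the stated form.

Consider digit vectors $a\in\{-b,\dots,b\}^m$. Since $|\sum ia_i|<R$, the integers $f_1(a)$ and $f_2(a)$ have the same sign. They vanish together, precisely when $a$ belongs to the set $\mathcal D$ of digit vectors with $\sum a_i=\sum ia_i=0$. Both have absolute value at most $3m^3b^2<\beta-1$.

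Let $\mathcal C\subset\R$ be the Cantor set of sums $\sum_{k\ge1}c_k\beta^{-k}$, with $c_k\in\{-b,\dots,b\}$. For $w\in\mathcal C^m$, the signs of $f_1(w)$ and $f_2(w)$ are both determined by the first digit vector of $w$ outside $\mathcal D$. Hence $s\le0$ on $\mathcal C^m$, with equality on the set $S$ of points all of whose digit vectors lie in $\mathcal D$. Every probability measure on $S$ is therefore optimal, as its competitors are concentrated on $\mathcal C^m$.

The set $S$ is self-similar with disjoint pieces. It is the support of its natural Bernoulli measure, and has dimension $\log\#\mathcal D/\log\beta$. Any integers $a_3,\dots,a_m$ of absolute value at most $b/m^2$ can be completed to an element of $\mathcal D$. So $\#\mathcal D$ is at least $b^{m-2}$ times a positive constant depending only on $m$, and the dimension exceeds $(m-2)/2-\epsilon$ for large $b$.

Now let $K\ne\{0\}$ be an optimal subspace, and let $I$ be the set of coordinates which do not vanish identically on $K$. We work in $\R^I$. The uniform measure on a ball in $K$ has absolutely continuous marginals, supported on intervals. Its dual potentials may be taken semi-convex, so at almost every point of the ball they all have second order expansions. At such a point the duality gap has an interior minimum, and it vanishes nearby on $K$. Therefore there are numbers $c_i$ such that the quadratic form
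$$
Q(v)=f_1(v)f_2(v)+\sum_{i\in I}c_iv_i^2
$$
is non-negative on $\R^I$ and vanishes on $K$.

On each coordinate plane, $f_1$ and $f_2$ are linearly independent, so $f_1f_2$ takes negative values. Hence at most one $c_i$ is non-positive. Setting that coordinate, if there is one, and $f_1$ equal to zero defines a subspace of $\R^I$ of codimension at most $2$ on which $Q$ is positive definite. This subspace meets $K$ only at the origin, and so $\dim K\le2$.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ and T. Tao. Finite bounds for H\"older--Brascamp--Lieb multilinear inequalities. \emph{Math. Res. Lett.} 17, 2010. arXiv:math/0505691.
\bibitem{CDPS} G. Carlier, V. Duval, G. Peyr\'e and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49, 2017.
\bibitem{CE} G. Carlier and I. Ekeland. Matching for teams. \emph{Econom. Theory} 42, 2010.
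\bibitem{CPT} G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} 62, 2023.
\bibitem{CMN} P.-A. Chiappori, R. J. McCann and L. Nesheim. Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness. \emph{Econom. Theory} 42, 2010.
\bibitem{DGZ} A. Dupuy, A. Galichon and L. Zhao. Migration in China: to work or to wed? Working paper.
\bibitem{Kellerer} H. G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67, 1984.
\bibitem{KM} Y.-H. Kim and R. J. McCann. Continuity, curvature, and the general covariance of optimal transportation. \emph{J. Eur. Math. Soc.} 12, 2010.
\bibitem{Levine} J. Levine. Knot cobordism groups in codimension two. \emph{Comment. Math. Helv.} 44, 1969.
\bibitem{LS} C.-K. Li and N.-S. Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. \emph{Proc. Amer. Math. Soc.} 136, 2008.
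\bibitem{MPW} R. J. McCann, B. Pass and M. Warren. Rectifiability of optimal transportation plans. \emph{Canad. J. Math.} 64, 2012.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{NP} L. Nenna and P. Pegon. Convergence rate of entropy-regularized multi-marginal optimal transport costs. arXiv:2307.03023.
\bibitem{Pthesis} B. Pass. \emph{Structural results on optimal transportation plans}. PhD thesis, University of Toronto, 2011.
\bibitem{P12} B. Pass. On the local structure of optimal measures in the multi-marginal optimal transportation problem. \emph{Calc. Var. Partial Differential Equations} 43, 2012. Numbering as in arXiv:1005.2162.
\bibitem{P15} B. Pass. Multi-marginal optimal transport: theory and applications. \emph{ESAIM Math. Model. Numer. Anal.} 49, 2015.
\bibitem{P17} B. Pass. Interpolating between matching and hedonic pricing models. arXiv:1701.04431, 2017.
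\bibitem{Tristram} A. G. Tristram. Some cobordism invariants for links. \emph{Proc. Cambridge Philos. Soc.} 66, 1969.
\bibitem{Williamson} J. Williamson. On the algebraic problem concerning the normal forms of linear dynamical systems. \emph{Amer. J. Math.} 58, 1936.
\end{thebibliography}
\end{document}
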